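\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An It\^o formula for convex Lipschitz BSVIEs with jumps
beyond the semimartingale class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic risk of a position that depends on the current value of a state or
portfolio process solves a backward stochastic Volterra integral equation
(BSVIE). We consider such equations with jumps and random coefficients, the
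state being a square integrable It\^o--L\'evy process in $\R^m$. The
coefficients are assumed to be uniformly Lipschitz and semiconvex, and to
satisfy the usual comparison condition for jumps. We prove that the solution is
the sum of a local martingale and a continuous process of finite $p$-variation,
where $p<2$ depends only on $m$. It therefore has a quadratic variation and
satisfies It\^o's formula, with a Young integral in place of the drift. No
Markov property, ellipticity or differentiability is needed. For every fixed
$p<2$ the decomposition fails in some dimension, so the solution need not be a
semimartingale. The main tool is a martingale inequality that holds uniformly
over all convex $1$-Lipschitz functions.
\end{abstract}

\paragraph{MSC(2020):} 60H20, 60H05, 60G42, 60G44, 91G70.

\section{Introduction}

Let $X$ be an $\R^m$-valued It\^o--L\'evy process, and let $(Y,Z,K)$ solve the
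backward stochastic Volterra integral equation (BSVIE)
\begin{equation}\label{bsvie}
\begin{split}
Y(t)={}&F(t,X(t))+\int_t^T g\bigl(t,s,X(t),Y(s),Z(t,s),K(t,s,\cdot)\bigr)ds\\
&-\int_t^T Z(t,s)\,dB(s)-\int_t^T\!\!\int_{\R_0}K(t,s,\zeta)\tilde N(ds,d\zeta),
\qquad t\in[0,T].
\end{split}
\end{equation}
The free term $F(t,x)$ is $\F_T$-measurable, and the driver $g$ may be random.
Yong \cite{Yong} used BSVIEs to measure the risk of a position process $\psi$:
one takes $-\psi(t)$ as the free term and sets $\rho(t;\psi)=Y(t)$. Agram
\cite{Agram} studied this construction with jumps. Convex risk measures come
from convex drivers, and basic ones such as $g=|z|$ are not differentiable. A
typical position is $\psi(t)=X(t)\cdot\Xi$, where $X(t)$ lists the current
holdings in $m$ claims $\Xi_1,\dots,\Xi_m$.

To hedge or control $Y$ one wants to apply It\^o's formula to it. This leads to
the question, raised in \cite[Section 5]{Agram}, of whether $Y$ is a
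semimartingale. The method proposed there is to freeze $X(t)=x$, solve a
backward stochastic differential equation (BSDE) for each $x$, and substitute
$X(t)$ by the It\^o--Wentzell formula. Drivers that depend on both $Y$ and $Z$
were left open.

Later work supplies answers under regularity assumptions. For smooth Markovian
coefficients, Wang and Yong \cite{WY} represent $Y$ by a partial differential
equation. Hamaguchi \cite{Ham} and Hern\'andez and Possama\"i \cite{HP}
construct the diagonal $Z(t,t)$ when the data are differentiable in $t$, which
$F(t,X(t))$ is not in general. Popier \cite{Pop} studies path regularity with
jumps. The difficulty in the general case is that the It\^o--Wentzell formula
\cite{Kun} needs spatial regularity both of the random field and of its
martingale integrands, and a nonsmooth driver provides neither.

Nonsmooth \emph{deterministic} functions are better understood. Convex
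functions preserve semimartingales \cite{Mey}. Lipschitz functions need not
\cite{CJPS}, but Lowther \cite{Low} proved that they map real semimartingales
to Dirichlet processes. These results do not apply to \eqref{bsvie} even when
$g=0$. In that case $Y(t)=\E[F(t,X(t))|\F_t]$, and the kinks of $F$ may be
placed with knowledge of the whole path of $X$.

Our contributions are the following. Assume that $F$ and $g$ are Lipschitz and
semiconvex with deterministic constants, and that $g$ satisfies the comparison
condition for jumps. These are conditions (H1)--(H3) below.

\begin{itemize}
\item In every dimension $m$, the solution is a local martingale plus a
continuous process of finite $p_m$-variation, with $p_m<2$ (Theorem
\ref{main}). Consequently It\^o's formula and integration by parts hold for $Y$
(Corollary \ref{ito}). The driver may depend on $Y$, $Z$ and $K$, and the
volatility of $X$ may be degenerate and merely predictable.

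\item No exponent $p<2$ works in all dimensions, even for $g=0$ and convex,
path-dependent $F$ (Theorem \ref{sharp}). In particular, under the same
assumptions $Y$ need not be a semimartingale.
\end{itemize}

To our knowledge, even the existence of the quadratic variation of $Y$ is new in
this generality. The proof rests on an inequality of Tanaka type in which the
supremum over convex functions stands inside the expectation (Theorem
\ref{unif}).

The paper is organised as follows. Section 2 contains the assumptions and the
properties of the frozen equations. Section 3 proves the uniform inequality.
Section 4 proves the decomposition and applies it to dynamic risk measures.
Section 5 gives the counterexamples.

\section{Preliminaries on state-dependent BSVIEs with jumps}

Let $(\F_t)_{t\le T}$ be the augmented filtration of a $d$-dimensional Brownian
motion $B$ and an independent Poisson random measure $N$ on
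$\R_0=\R\setminus\{0\}$, with L\'evy measure $\nu$ and compensated measure
$\tilde N$. We write $\|\cdot\|$ for the norm of $L^2_\nu$, $\|\cdot\|_r$ for
that of $L^r(\PP)$, and $\E_\tau=\E[\,\cdot\,|\F_\tau]$. The $p$-variation norm
$\|A\|_{p\text{-var}}$ of a path is the supremum of
$(\sum_i|A(t_{i+1})-A(t_i)|^p)^{1/p}$ over all partitions. The constant $C$ may
change from line to line.

The state is an $\R^m$-valued process
\begin{equation}\label{state}
X(t)=x_0+\int_0^t b(s)ds+\int_0^t\sigma(s)dB(s)
+\int_0^t\!\!\int_{\R_0}\gamma(s,\zeta)\tilde N(ds,d\zeta)
\end{equation}
with predictable coefficients. Throughout, we assume that
$\sup_t\E|X(t)|^2<\infty$ and that
\begin{equation}\label{clock}
V(t):=t+\int_0^t\bigl(|b(s)|+|\sigma(s)|^2+\|\gamma(s,\cdot)\|^2\bigr)ds
\end{equation}
is a.s.\ finite at $t=T$. The real coefficient $F(t,x)$ is $\F_T$-measurable.
The real driver $g(t,s,x,y,z,k)$, with $z\in\R^d$ and $k\in L^2_\nu$, is
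predictable in $(s,\omega)$. We extend it to $t>s$ by replacing $t$ with
$t\wedge s$. For a deterministic constant $L$ we impose the following
conditions.

\begin{itemize}
\item[(H1)] $\E[|F(0,0)|^2+\int_0^T|g(0,s,0,0,0,0)|^2ds]<\infty$. Moreover $F$
is $L$-Lipschitz in $(t,x)$, and $g$ is $L$-Lipschitz in $(t,x,y,z,k)$.

\item[(H2)] The functions $x\mapsto F+L|x|^2$ and
$(x,z,k)\mapsto g+L(|x|^2+|z|^2+\|k\|^2)$ are convex.

\item[(H3)] We have
\[
g(t,s,x,y,z,k)-g(t,s,x,y,z,k')\le
\int_{\R_0}\theta(\zeta)\bigl(k(\zeta)-k'(\zeta)\bigr)\nu(d\zeta),
\]
where $\theta\ge-1$ and $\|\theta\|\le L$. Here $\theta$ may depend predictably
on $(s,\omega)$ and measurably on the other arguments.
\end{itemize}

Condition (H3) is the usual condition for comparison with jumps; see
\cite{QS,Agram}. It holds trivially if $g$ does not depend on $k$. Coefficients
of the form $F(X(t),X(T))$ and $g(X(t),X(s),y,z,k)$ are allowed, and no
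regularity in $X(T)$ or $X(s)$ is required.

\begin{theorem}[\cite{AOY}, see also \cite{Pop}]
Under (H1) there is a unique adapted triple $(Y,Z,K)$ that satisfies
\eqref{bsvie} for a.e.\ $t$ and for which
\[
\E\int_0^T\Bigl(|Y(t)|^2+\int_t^T\bigl(|Z(t,s)|^2+\|K(t,s,\cdot)\|^2\bigr)ds\Bigr)dt<\infty .
\]
\end{theorem}

As in \cite{Agram}, we now freeze the current state. For $\pi=(t,x)$, let
$(U(\pi,\cdot),Z^\pi,K^\pi)$ solve, on $[0,T]$, the BSDE
\[
U(\pi,s)=F(\pi)+\int_s^TG^\pi(r)dr-\int_s^TZ^\pi(r)dB(r)
-\int_s^T\!\!\int_{\R_0}K^\pi(r,\zeta)\tilde N(dr,d\zeta),
\]
where $G^\pi(r)=g(t,r,x,Y(r),Z^\pi(r),K^\pi(r,\cdot))$. For stopping times
$\tau\le\tau'\le T$ and a square integrable $\F_\tau$-measurable parameter
$\pi$, put
\[
D_{\tau,\tau'}(\pi)=U(\pi,\tau)-\E_\tau U(\pi,\tau').
\]

\begin{lemma}\label{field}
Under (H1)--(H3), the field $U$ has a version with the following properties.
\begin{itemize}
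\item[(i)] Outside one null set, $U$ is c\`adl\`ag in $s$ and $C$-Lipschitz in
$\pi$, and $U(t,x,s)+C|x|^2$ is convex in $x$.
\item[(ii)] $Y(t)=U(t,X(t),t)$, $dt\otimes d\PP$-a.e.
\item[(iii)] If $\tau'-\tau\le h$ for a constant $h$, then
\begin{equation}\label{D1}
|D_{\tau,\tau'}(\pi)-D_{\tau,\tau'}(\pi')|\le C\sqrt h\,|\pi-\pi'|.
\end{equation}
If the stopping times $\tau_0\le\dots\le\tau_n$ have gaps at most $h$ and $\pi$
is $\F_{\tau_0}$-measurable, then
\begin{equation}\label{D2}
\sum_{i<n}\E|D_{\tau_i,\tau_{i+1}}(\pi)|^2\le Ch\,(1+\E|\pi|^2).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta$ denote the difference between the objects associated with two
deterministic parameters $\pi,\pi'$. The standard stability estimate for BSDEs,
in conditional form, and (H1) give
\begin{equation}\label{stab}
|\delta U(\tau)|^2+\E_\tau\int_\tau^T
\bigl(|\delta Z|^2+\|\delta K\|^2+|\delta G|^2\bigr)dr\le C|\pi-\pi'|^2
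\end{equation}
for every stopping time $\tau$. Extending $U$ from a countable dense set of
parameters gives a version that is Lipschitz in $\pi$ and c\`adl\`ag in $s$.

Fix $t$, $x_1$ and $x_2$. Let the indices $1,2,0$ refer to $x_1$, $x_2$ and
their midpoint. Put $\hat U=U^0-\frac12(U^1+U^2)$, and define $\hat Z$,
$\hat K$, $\hat G$ in the same way. By (H1)--(H3),
$\hat U(T)\le L|x_1-x_2|^2$ and
\[
\hat G\le\beta\cdot\hat Z+\int_{\R_0}\theta\hat K\,d\nu+e,\qquad
e:=L\bigl(|x_1-x_2|^2+|Z^1-Z^2|^2+\|K^1-K^2\|^2\bigr),
\]
with $\beta,\theta$ predictable, $|\beta|\le L$, $\|\theta\|\le L$ and
$\theta\ge-1$. Let $\Gamma$ be the stochastic exponential of
$\int\beta\,dB+\iint\theta\,d\tilde N$ started at time $s$. Then $\Gamma\ge0$
and $\E_s\sup\Gamma^2\le C$. Integration by parts gives
\[
\hat U(s)\le\E_s\Bigl[\Gamma(T)\hat U(T)+\int_s^T\Gamma(r)e(r)dr\Bigr].
\]
By \eqref{stab},
\[
\E_s\Bigl(\int_s^Te\,dr\Bigr)^2
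=2\,\E_s\int_s^Te(r)\,\E_r\Bigl[\int_r^Te\,du\Bigr]dr\le C|x_1-x_2|^4 .
\]
Hence $\hat U(s)\le C|x_1-x_2|^2$. Continuity in $\pi$ and right continuity in
$s$ complete the proof of (i).

For a.e.\ $t$, equation \eqref{bsvie} says that $Y(t)$ is the value at time $t$
of the BSDE on $[t,T]$ with the $\F_t$-measurable parameter $(t,X(t))$.
Approximating $X(t)$ by simple random variables and using stability, we get
(ii).

For deterministic $\pi$ we have
$D_{\tau,\tau'}(\pi)=\E_\tau\int_\tau^{\tau'}G^\pi dr$. Thus \eqref{D1} follows
from the Cauchy--Schwarz inequality and \eqref{stab}. For simple $\pi$, the left
side of \eqref{D2} is at most
\[
h\,\E\int_{\tau_0}^T|G^\pi|^2dr\le 2h\,\E\int_0^T|G^{(0,0)}|^2dr+Ch\,\E|\pi|^2 .
\]
Both estimates pass from simple to square integrable parameters, because $U$ is
Lipschitz.
\end{proof}

From now on, $Y$ denotes the c\`adl\`ag version $U(t,X(t),t)$.

\section{Uniform inequality for convex functions of martingales}

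In this section the filtration is arbitrary, and $C$ depends only on $m$. Let
$\CC$ be the set of convex $1$-Lipschitz functions on $\R^m$. Modulo constants
it is compact for locally uniform convergence, so the suprema below are
measurable. It is invariant under translations and under the scalings
$f\mapsto rf(\cdot/r)$. We shall use that a convex $\lambda$-Lipschitz function
$f$ on a ball extends to such a function on $\R^m$, namely
$x\mapsto\inf_u\{f(u)+\lambda|x-u|\}$.

\begin{theorem}[Uniform inequality]\label{unif}
For every $m$ there are $c=c_m\in(0,\frac14]$ and $C<\infty$ with the following
property. If $(\xi_i,\G_i)_{0\le i\le n}$ is a square integrable martingale in
$\R^m$, and $\eps_i$ is $\G_i$-measurable with $|\eps_i|\le1$, then
\begin{equation}\label{unifeq}
\E\sup_{f\in\CC}\Bigl|\sum_{i<n}\eps_i\bigl(f(\xi_{i+1})-f(\xi_i)\bigr)\Bigr|
\le Cn^{1/2-c}\,\|\xi_n-\xi_0\|_2 .
\end{equation}
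\end{theorem}

The Lipschitz property alone gives \eqref{unifeq} with $c=0$, so the point is
the gain of a power. Suprema of a related kind are studied through covering
numbers in \cite{RST}. Here the metric entropy of $\CC$ on a ball grows like
$\delta^{-m/2}$ at precision $\delta$ \cite{Bro}, which is too fast for a direct
covering argument in high dimension. Instead we first obtain a small gain at one
scale. We then iterate it, changing the Euclidean structure at each step.

\subsection{A gain at one scale}

The next lemma says that, simultaneously for all $f\in\CC$, the gradient rarely
oscillates in the directions in which the martingale moves. It is motivated by
the fact that the kinks of a convex function lie on hypersurfaces \cite{Zaj}. We
write $\partial f(x;r)$ for the set of all subgradients of $f$ at points of the
closed ball with centre $x$ and radius $r$.

\begin{lemma}\label{one}
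Let $\Lambda\ge1$ and $\eta>0$. There are arbitrarily large even integers $n_0$
with the following property. Let $(\xi_j,\G_j)_{j\le n_0}$ be any martingale in
$\R^m$ with $\|\xi_{j+1}-\xi_j\|_4\le1$. Let $\Sigma_j$ be the conditional
covariance matrix of $\xi_{j+1}-\xi_j$ given $\G_j$, and put
\begin{equation}\label{delta}
\delta_j(f)=\max\bigl\{|\Sigma_j^{1/2}(u-u')|:\ u,u'\in\partial f(\xi_j;\Lambda)\bigr\}.
\end{equation}
Then $\E\sup_{f\in\CC}\sum_{j<n_0}\delta_j(f)^2\le\eta\,n_0$.
\end{lemma}

\begin{proof}
Take $n_0=q^{2\ell}$ with $q$ even, and fix $f\in\CC$. For an integer interval
$I=[i,i')$ of length $|I|=i'-i$, define
\[
\Delta_I=\xi_{i'}-\xi_i,\qquad
o_I=\Lambda+\max_{i\le j,j'\le i'}|\xi_j-\xi_{j'}|,
\]
\[
P_I=\bigcup_{j\in I}\partial f(\xi_j;\Lambda),\qquad
h_I(v)=\max_{u\in P_I}u\cdot v .
\]
The set $P_I$ is a compact subset of the unit ball. The
Burkholder--Davis--Gundy (BDG) inequality gives $\|\Delta_I\|_4\le C|I|^{1/2}$
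and $\|o_I\|_4\le C\Lambda|I|^{1/2}$.

At level $l\in\{1,\dots,\ell\}$, divide $[0,n_0)$ into intervals $G$ of length
$q^{2l}$. Divide each $G$ into $q$ equal intervals $J$, and each $J$ into $q$
equal intervals $I$. Let $J^-$ and $J^+$ be the first and the last $I$ in $J$.
For $I\subset J\subset G$ put
\[
d_I=\max_{|v|=1}(h_G-h_I)(v)\in[0,2],\qquad \bar d_J=d_{J^-}+d_{J^+}.
\]

\emph{Step 1.} Let $J=[i,i')\subset G$. Any $u\in P_{J^-}$ is a subgradient at a
point within $o_{J^-}$ of $\xi_i$. Any $u'\in P_{J^+}$ is a subgradient at a
point within $o_{J^+}$ of $\xi_{i'}$. Monotonicity of $\partial f$ gives
$(u-u')\cdot\Delta_J\le2(o_{J^-}+o_{J^+})$. Maximising over $u$ and $u'$, we
find that every $w\in P_G-P_G$ satisfies
\begin{equation}\label{width}
|w\cdot\Delta_J|\le h_G(\Delta_J)+h_G(-\Delta_J)
\le r_J:=2(o_{J^-}+o_{J^+})+\bar d_J|\Delta_J|.
\end{equation}

\emph{Step 2.} Among the bases of the span of $P_G-P_G$ that consist of elements
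of this set, choose one, $(w_a)$, of maximal volume. By Cramer's rule, every
element of $P_G-P_G$ has coordinates in $[-1,1]$ in this basis. Hence
$\delta_j(f)^2\le m\sum_aw_a^\top\Sigma_jw_a$ for $j\in G$. By \eqref{width},
\begin{equation}\label{G}
\sum_{j\in G}\delta_j(f)^2\le m^2\Bigl(\sum_{J\subset G}r_J^2+4|E_G|\Bigr),
\qquad
E_G:=\sum_{J\subset G}\Bigl(\sum_{j\in J}\Sigma_j-\Delta_J\Delta_J^\top\Bigr).
\end{equation}
The matrix $E_G$ is a sum of $q$ martingale differences, each of $L^2$ norm at
most $C|G|/q$. Thus
\begin{equation}\label{free}
\E|E_G|+\E\sum_{J\subset G}(o_{J^-}+o_{J^+})^2\le C\Lambda^2q^{-1/2}|G|.
\end{equation}
The random variables in \eqref{free} do not depend on $f$.

\emph{Step 3.} Let $\mathcal V$ be a finite $(1/q)$-net of the unit sphere, and
put $\mu_I=\sum_{v\in\mathcal V}h_I(v)$. The function $h_G-h_I$ is nonnegative
and $2$-Lipschitz, so $d_I\le\mu_G-\mu_I+2/q$. The intervals $G$ of one level
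are the intervals $I$ of the next. Therefore the sum
\[
\sum_{l=1}^\ell\sum_G\sum_{I\subset G}\frac{|I|}{n_0}(\mu_G-\mu_I)
\]
telescopes, and it is at most $2|\mathcal V|$. Its terms are nonnegative and
$|J|=q|I|$. So, if $\ell\ge2q^2|\mathcal V|$,
\[
\frac1{\ell n_0}\sum_l\sum_J|J|\,\bar d_J
\le\frac4q+\frac{2q|\mathcal V|}{\ell}\le\frac5q .
\]
Since $\bar d_J\le4$, the Cauchy--Schwarz inequality yields
\[
\frac1{\ell n_0}\sum_l\sum_J\bar d_J^{\,2}|\Delta_J|^2
\le Cq^{-1/2}\Bigl(\frac1{\ell n_0}\sum_l\sum_J\frac{|\Delta_J|^4}{|J|}\Bigr)^{1/2}.
\]
The right side does not depend on $f$, and its expectation is at most
$Cq^{-1/2}$.

Now sum \eqref{G} over $G$ and average over the levels. With \eqref{free} we
obtain $\E\sup_f\sum_j\delta_j(f)^2\le C\Lambda^2q^{-1/2}n_0$. It remains to
choose $q$ large and then any $\ell\ge2q^2|\mathcal V|$.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem \ref{unif}]
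We first consider continuous martingales $\xi$ in $\R^m$ with $\xi(0)=0$ and
$\tr\langle\xi\rangle_\infty\le1$. An \emph{$n$-step integrand} is a process
$\eps=\sum_{i<n}\eps_i1_{(t_i,t_{i+1}]}$, where $0=t_0\le\dots\le t_n$ are
bounded stopping times and $\eps_i$ is $\G_{t_i}$-measurable with
$|\eps_i|\le1$. Integrals of such processes are finite sums. Let
\[
R(n)=\sup\Bigl\|\sup_{f\in\CC}\Bigl|\int\eps\,df(\xi)\Bigr|\Bigr\|_4 ,
\]
where the outer supremum is over all filtered probability spaces, all such $\xi$
and all $n$-step integrands. The function $R$ is nondecreasing, and it is finite
by the BDG inequality. By conditioning on events of $\G_0$, the bound $R(n)$
also holds for the conditional $L^4$ norm given $\G_0$. After a shift of time,
it holds conditionally at any bounded stopping time.

\emph{Step 1. Blocks.} Let $\Lambda\ge1$ and an even $n_0$ be given, and let
$\eps$ have $nn_0/2$ steps. Consider the times $t_{jn}$, and the times at which
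$\tr\langle\xi\rangle$ reaches $2j/n_0$, for $1\le j\le n_0/2$. Cap them all at
$t_{nn_0/2}$ and arrange them in increasing order. We get stopping times
$0=s_0\le s_1\le\dots\le s_{n_0}=t_{nn_0/2}$. On each block $(s_j,s_{j+1}]$, the
process $\eps$ is an $n$-step integrand and $\tr\langle\xi\rangle$ increases by
at most $2/n_0$.

Let $\Sigma_j$ be the conditional covariance of $\xi(s_{j+1})-\xi(s_j)$ given
$\G_{s_j}$. On the $j$-th block put
\[
Q_j=\Lambda(\Sigma_j+n_0^{-2}\mathrm{Id})^{1/2},\qquad
\tilde\xi_j=Q_j^{-1}\bigl(\xi-\xi(s_j)\bigr).
\]
Let $s_j'$ be the first time at which $|\tilde\xi_j|$ or
$\tr\langle\tilde\xi_j\rangle$ reaches $1$, capped at $s_{j+1}$. We have
$\E\tr\langle\tilde\xi_j\rangle_{s_{j+1}}\le m/\Lambda^2$. The inequalities of
Doob and Markov therefore give
\begin{equation}\label{fail}
\PP(s_j'<s_{j+1})\le2m/\Lambda^2 .
\end{equation}

\emph{Step 2. Removing affine parts.} The operator norm of $Q_j$ is at most
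$\Lambda\sqrt{3/n_0}$. Define $\delta_j(f)$ by \eqref{delta}, with
$\partial f(\xi(s_j);\Lambda\sqrt{3/n_0})$ as the set of subgradients. For
$f\in\CC$, choose a subgradient $u$ at $\xi(s_j)$. On the unit ball, the convex
function
\[
v\mapsto f\bigl(\xi(s_j)+Q_jv\bigr)-u\cdot Q_jv
\]
is Lipschitz with constant
$\lambda_j(f)=\Lambda(\delta_j(f)^2+4n_0^{-2})^{1/2}$. Extending it to $\R^m$,
we obtain the pathwise bound
\begin{equation}\label{split}
\Bigl|\int_{s_j}^{s_{j+1}}\eps\,df(\xi)\Bigr|
\le\lambda_j(f)S_j+\Bigl|\int_{s_j}^{s_j'}\eps\,d\xi\Bigr|+S_j',
\end{equation}
where
\[
S_j=\sup_{f\in\CC}\Bigl|\int_{s_j}^{s_j'}\eps\,df(\tilde\xi_j)\Bigr|,\qquad
S_j'=\sup_{f\in\CC}\Bigl|\int_{s_j'}^{s_{j+1}}\eps\,df(\xi)\Bigr| .
\]
The middle term of \eqref{split} has $L^4$ norm at most $Cn_0^{-1/2}$.
Conditioning at $s_j$ and at $s_j'$ respectively, and using \eqref{fail}, we get
\begin{equation}\label{Sj}
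\E[S_j^4|\G_{s_j}]\le R(n)^4,\qquad
\|S_j'\|_4\le(2m/\Lambda^2)^{1/4}(2/n_0)^{1/2}R(n).
\end{equation}

\emph{Step 3. The recursion.} Put $\Theta=\sup_f\sum_j\lambda_j(f)^2$. Since
$\delta_j(f)^2\le8/n_0$, we have $\Theta\le12\Lambda^2$. Apply Lemma \ref{one}
to the martingale $\kappa\sqrt{n_0}\,\xi(s_j)$, where
$\kappa=\kappa(m)\le\frac12$ is so small that its increments have $L^4$ norm at
most $1$. This gives $\E\Theta\le\Lambda^2(\eta\kappa^{-2}+4/n_0)$. So, for
fixed $\Lambda$ and any $\eta'>0$, there are arbitrarily large $n_0$ for which
$\|\Theta\|_2\le\eta'$, whatever $\xi$, $\eps$ and $n$ are.

The variable $\Theta$ may be correlated with the $S_j$. However, $S_j$ is
$\G_{s_{j+1}}$-measurable, so \eqref{Sj} and the orthogonality of martingale
differences give
\[
\sum_jS_j^2\le n_0R(n)^2+W,\qquad
W:=\sum_j\bigl(S_j^2-\E[S_j^2|\G_{s_j}]\bigr),\qquad
\|W\|_2\le\sqrt{n_0}\,R(n)^2 .
\]
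By the Cauchy--Schwarz inequality in $j$,
\[
\Bigl\|\sup_f\sum_j\lambda_j(f)S_j\Bigr\|_4^2
\le\Bigl\|\Theta\sum_jS_j^2\Bigr\|_2
\le n_0R(n)^2\bigl(\eta'+12\Lambda^2n_0^{-1/2}\bigr).
\]
Summing \eqref{split} over $j$, we arrive at
\[
R(nn_0/2)\le\sqrt{n_0}\,R(n)
\Bigl[\bigl(\eta'+12\Lambda^2n_0^{-1/2}\bigr)^{1/2}
+\sqrt2\,(2m/\Lambda^2)^{1/4}\Bigr]+C\sqrt{n_0}.
\]
Choose $\Lambda$, then $\eta'$, and then $n_0\ge32$, so that the bracket is at
most $\frac14$. These choices depend only on $m$. With $n_1=n_0/2$ we have
\[
R(n_1n)\le\tfrac12\sqrt{n_1}\,R(n)+C,\qquad \tfrac12\sqrt{n_1}\ge2 .
\]
Thus $R(n_1^k)\le C(\sqrt{n_1}/2)^k$. By monotonicity, $R(n)\le Cn^{1/2-c}$ with
$c=\log2/\log n_1$.

\emph{Step 4. General martingales.} By translation and scaling, assume that
$\xi_0=0$ and $\|\xi_n\|_2=1$. The left side of \eqref{unifeq} depends only on
the law of the sequence $(\xi_i,\eps_i)$. Realise this law on a space carrying a
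Brownian motion and an independent copy of $\eps_0$. To do so, sample each new
pair from its conditional law given the earlier pairs, using the next unit
increment of the Brownian motion. Then $(\xi_i)$ is a martingale at the integer
times of the new filtration $(\G_t)$, and $\xi(t)=\E[\xi_n|\G_t]$ is a
continuous martingale that interpolates it.

Cut this martingale at the times when $\tr\langle\xi\rangle$ reaches
$0,1,2,\dots$, and apply the conditional bound to each piece. The left side of
\eqref{unifeq} is then at most
\[
R(n)\sum_{l\ge0}\PP(\tr\langle\xi\rangle_n\ge l)\le2R(n).\qedhere
\]
\end{proof}

\section{It\^o formula for BSVIEs and dynamic risk measures}

We return to the setting of Section 2. With $c=c_m$ from Theorem \ref{unif}, put
\[
p_m=\frac{16}{8+c_m}\in(1,2).
\]

\begin{theorem}[Decomposition theorem]\label{main}
Let $X$ be as in Section 2, and assume (H1)--(H3). Then the c\`adl\`ag version
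of the solution of \eqref{bsvie} has a unique decomposition
\begin{equation}\label{dec}
Y(t)=Y(0)+M(t)+A(t),\qquad t\in[0,T],
\end{equation}
in which $M$ is a local martingale, $A$ is continuous and adapted with
$\|A\|_{p_m\text{-}\mathrm{var}}<\infty$ a.s., and $M(0)=A(0)=0$. Moreover,
\[
M(t)=\int_0^t\bar Z(s)dB(s)+\int_0^t\!\!\int_{\R_0}\bar K(s,\zeta)\tilde N(ds,d\zeta),
\]
with $\bar Z,\bar K$ predictable and
$\int_0^T(|\bar Z|^2+\|\bar K\|^2)ds<\infty$ a.s.
\end{theorem}

\begin{proof}
Fix an integer $a\ge1$, on which the constants may depend. Using the clock
\eqref{clock}, set
\[
\tau(u)=\inf\{t:V(t)\ge au\}\wedge T,\qquad u\in[0,1].
\]
Between $\tau(u)$ and $\tau(v)$, three quantities are each at most $a(v-u)$: the
elapsed time, the variation of the drift of $X$, and the trace of the
predictable bracket of its martingale part. By Lemma \ref{field}(i),
$\sup_{t\le\tau(1)}|Y(t)|\in L^2$.

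For $k\ge0$ put
\[
h=16^{-k},\qquad n=2^k,\qquad H=nh=8^{-k}.
\]
Write $\tau_i=\tau(ih)$, $\E_i=\E_{\tau_i}$ and $\pi_i=(\tau_i,X(\tau_i))$. Then
$\E_i|\pi_j-\pi_i|^2\le C(j-i)h$ for $j\ge i$. The main estimate is
\begin{equation}\label{energy}
\sum_{i<1/h}\E|a_i^k|^2\le C2^{-ck},\qquad
a_i^k:=\E_i\bigl[Y(\tau_{i+1})-Y(\tau_i)\bigr].
\end{equation}
To prove it, write
\[
a_i^k=\alpha_i-D_{\tau_i,\tau_{i+1}}(\pi_i),\qquad
\alpha_i=\E_i\bigl[U(\pi_{i+1},\tau_{i+1})-U(\pi_i,\tau_{i+1})\bigr],
\]
and group the indices into $1/H$ blocks $[i_0,i_1)$ of length $n$.

\emph{Step 1. The driver.} In a block, replace $\pi_i$ by $\pi_{i_0}$ using
\eqref{D1}, and then apply \eqref{D2}. This gives
\[
\sum_{i_0\le i<i_1}\E|D_{\tau_i,\tau_{i+1}}(\pi_i)|^2\le CnhH+Ch .
\]
The sum over all blocks is at most $C(H+h/H)\le C2^{-k}$.

\emph{Step 2. The motion of the state.} Fix a block, and let $\eps_i$ be the
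sign of $\alpha_i$. Apply \eqref{D1} between $\tau_{i+1}$ and $\tau_{i_1}$ to
the parameters $\pi_{i+1}$ and $\pi_i$. We get
\[
\bigl|\alpha_i-\E_i[U(\pi_{i+1},\tau_{i_1})-U(\pi_i,\tau_{i_1})]\bigr|
\le C\sqrt{Hh}\le CH .
\]
For $i_0\le i\le i_1$ put
\[
\xi_i=X(\tau_i)-\int_{\tau_{i_0}}^{\tau_i}b(s)ds,\qquad
\varphi(x)=U(\tau_{i_0},x,\tau_{i_1}).
\]
Then $(\xi_i)$ is a martingale with $\E|\xi_i-\xi_{i_0}|^2\le CH$, and
$|U(\pi_i,\tau_{i_1})-\varphi(\xi_i)|\le CH$.

By Lemma \ref{field}(i), the function $\varphi+C|\cdot-\xi_{i_0}|^2$ is convex
and Lipschitz, with a deterministic constant, on the unit ball around
$\xi_{i_0}$. Let $\tilde\varphi$ be its convex Lipschitz extension to $\R^m$.
Then $|\varphi(x)-\tilde\varphi(x)|\le C|x-\xi_{i_0}|^2$ for all $x$. Outside
the ball this holds because both functions are Lipschitz and they agree at
$\xi_{i_0}$. The function $\tilde\varphi$ depends on the future of $\xi$, but
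Theorem \ref{unif} allows this:
\begin{align*}
\sum_{i_0\le i<i_1}\E|\alpha_i|
&\le CnH+\E\sum_{i_0\le i<i_1}\eps_i
\bigl(\tilde\varphi(\xi_{i+1})-\tilde\varphi(\xi_i)\bigr)\\
&\le CnH+Cn^{1/2-c}\sqrt H .
\end{align*}
We also have $|\alpha_i|\le C\,\E_i|\pi_{i+1}-\pi_i|\le C\sqrt h$. Summing over
the blocks,
\[
\sum_i\E\alpha_i^2\le C\sqrt h\,\bigl(n+n^{1/2-c}H^{-1/2}\bigr)
=C(2^{-k}+2^{-ck}).
\]
This proves \eqref{energy}.

\emph{Step 3. The martingale.} We pass to the limit in the discrete Doob
decompositions, as in F\"ollmer \cite{FolD} and in the stochastic sewing lemma
of L\^e \cite{Le}. Let
\[
M^k=Y(\tau(1))-Y(0)-\sum_ia_i^k .
\]
Let $\eta_i$ be the sum of the sixteen terms $a_j^{k+1}$ that belong to the
$i$-th interval of generation $k$. It is $\F_{\tau_{i+1}}$-measurable, and
$\E_i\eta_i=a_i^k$. Hence, by \eqref{energy},
\[
\E|M^{k+1}-M^k|^2=\sum_i\E|\eta_i-\E_i\eta_i|^2\le C2^{-ck}.
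\]
So $M^k\to M^\infty$ in $L^2$, with $\E|M^\infty-M^k|^2\le C2^{-ck}$. Let $M$ be
the c\`adl\`ag martingale $M(t)=\E_tM^\infty$, and put
$A(t)=Y(t\wedge\tau(1))-Y(0)-M(t)$. The increments of $A$ in generation $k$ are
\[
\Delta_i^kA:=A(\tau_{i+1})-A(\tau_i)=a_i^k+(\E_{i+1}-\E_i)(M^k-M^\infty).
\]
Therefore
\begin{equation}\label{besov}
\E\sum_i|\Delta_i^kA|^2\le C2^{-ck}.
\end{equation}

\emph{Step 4. The remainder.} By \eqref{besov},
$\max_i|\Delta_i^kA|\to0$ a.s. Since $A$ is c\`adl\`ag and the mesh of the
partitions tends to zero, $A$ is continuous.

An interval of $[0,1]$ with $16$-adic endpoints is a union of nonoverlapping
$16$-adic intervals, with at most $30$ from each generation. Apply this to each
interval of a partition, and use the inequalities of Minkowski and H\"older.
With the continuity of $A\circ\tau$ we obtain, for $p=p_m$,
\[
\|A\|_{p\text{-var}}\le30\sum_k\Bigl(\sum_i|\Delta_i^kA|^p\Bigr)^{1/p}
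\le30\sum_k16^{k(1/p-1/2)}\Bigl(\sum_i|\Delta_i^kA|^2\Bigr)^{1/2}.
\]
Here $16^{1/p-1/2}=2^{c/4}$. By \eqref{besov}, the series converges in $L^2$.

\emph{Step 5. Uniqueness and localisation.} A continuous path of finite
$p$-variation with $p<2$ has zero quadratic variation. A local martingale with
such paths is constant, so the decomposition is unique. For the same reason, the
decompositions obtained for different $a$ are consistent. Since $\tau(1)=T$ as
soon as $a\ge V(T)$, they combine to give \eqref{dec}, with $M$ locally square
integrable. The martingale representation theorem provides $\bar Z$ and
$\bar K$.
\end{proof}

Once \eqref{dec} is known, the calculus follows by classical arguments; compare
Bertoin \cite{Ber}.

\begin{corollary}[It\^o formula]\label{ito}
Under the assumptions of Theorem \ref{main}, the quadratic variation of $Y$
exists in probability along every sequence of deterministic partitions with mesh
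tending to zero. It equals
$\int_0^t|\bar Z(s)|^2ds+\sum_{s\le t}|\Delta Y(s)|^2$. For $\Phi\in C^2(\R)$,
\begin{align*}
\Phi(Y(t))={}&\Phi(Y(0))+\int_0^t\Phi'(Y(s-))\,dM(s)+\int_0^t\Phi'(Y(s))\,dA(s)\\
&+\frac12\int_0^t\Phi''(Y(s))|\bar Z(s)|^2ds
+\sum_{s\le t}\bigl[\Delta\Phi(Y(s))-\Phi'(Y(s-))\Delta Y(s)\bigr].
\end{align*}
For every real semimartingale $S$,
\[
d(SY)=S_-\,dM+S\,dA+Y_-\,dS+d[S,M].
\]
The integrals with respect to $A$ are pathwise Young integrals.
\end{corollary}

\begin{proof}
The process $A$ has zero quadratic variation. By the Cauchy--Schwarz inequality,
the quadratic sums of $Y$ converge to $[M]$, uniformly in probability. Along a
subsequence they converge almost surely. F\"ollmer's pathwise formula
\cite{FolI} then gives the first identity, with the two first-order integrals
replaced by the limit of $\sum_i\Phi'(Y(t_i))(Y(t_{i+1})-Y(t_i))$.

The part of this sum that comes from $M$ converges in probability to the It\^o
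integral. Semimartingales have finite $q$-variation for every $q>2$ \cite{Lep},
and hence so does $\Phi'(Y)$. Choose $q>2$ with $1/q+1/p_m>1$. Since $A$ is
continuous, Young's theorem \cite{You} shows that the part coming from $A$
converges pathwise. The product rule follows from the same argument applied to
$(Y+S)^2$ and $(Y-S)^2$.
\end{proof}

\begin{corollary}[Dynamic risk measures]
Let $g(t,s,z,k)$ be convex in $(z,k)$ and satisfy (H1) and (H3). Let
$\rho(t;\psi)$ be the first component of the solution of the BSVIE with driver
$g$ and free term $-\psi(t)$. Suppose that
\[
\psi(t)=\Xi_0+X(t)\cdot\Xi,\qquad
\Xi_0\in L^2(\F_T),\quad\Xi\in L^\infty(\F_T;\R^m),
\]
with $X$ as in Section 2. Then $t\mapsto\rho(t;\psi)$ has a c\`adl\`ag version
to which Theorem \ref{main} and Corollary \ref{ito} apply.
\end{corollary}

\begin{proof}
The function $F(t,x)=-\Xi_0-x\cdot\Xi$ satisfies (H1) and (H2).
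\end{proof}

\begin{remark}
Conditions (H1) and (H3) are preserved when $Y$ is replaced by $-Y$. So Theorem
\ref{main} and Corollary \ref{ito} also hold when $F$ and $g$ are both
semiconcave instead of semiconvex. This is the natural assumption for recursive
utilities.
\end{remark}

\section{Failure of the semimartingale property}

We now show that $A$ need not have finite variation, and that the exponent has
to depend on the dimension.

\begin{theorem}\label{sharp}
For every $p\in[1,2)$ there are a dimension $m=d$, a bounded continuous
martingale $X$ in $\R^m$, and an $\F_T$-measurable convex $1$-Lipschitz function
$F$ with $F(0)$ bounded, with the following property. The solution
$Y(t)=\E_t[F(X(t))]$ of \eqref{bsvie} with $g=0$ is not the sum of a local
martingale and a process of finite $p$-variation. In particular, it is not a
semimartingale.
\end{theorem}

We use the following test.

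\begin{lemma}\label{test}
Let $Y=M+A$, where $M$ is a local martingale and $A$ has finite $p$-variation.
Suppose that for each $k$ there are finitely many, say $N_k$, disjoint intervals
between stopping times, on each of which the increment of $Y$ equals a constant
$b_k>0$. The number $N_k$ may be random. Then the sequence $b_kN_k^{1/p}$ is
bounded in probability.
\end{lemma}

\begin{proof}
Let $\eps^k$ be the indicator of the union of these left-open intervals. By
H\"older's inequality,
\[
b_kN_k\le\Bigl|\int_0^T\eps^kdM\Bigr|+N_k^{1-1/p}\|A\|_{p\text{-var}} .
\]
The stochastic integrals are bounded in probability. On $\{N_k\ge1\}$, divide by
$N_k^{1-1/p}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The idea is that a Brownian path in high dimension contains a large Cantor-like
set on which the values of a convex function can be perturbed freely. For an
integer $q\ge2$ put
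\[
w=2\sqrt{1+\log q},\qquad r=\frac1{16w\sqrt q},\qquad
\lambda=\frac1{24w},\qquad a=\lambda r .
\]
Since $p<2$, we can fix $q$ so large that $a(q/2)^{1/p}>1$. Let $m=d=8q^4$.
Define a Brownian motion $W$ on $[0,\infty)$ by
\[
W\Bigl(\frac t{T-t}\Bigr)=\int_0^t\frac{\sqrt T}{T-s}\,dB(s).
\]
Let $X$ be this process of $t$, stopped when it leaves the ball of radius
$3\sqrt q$. The construction below ends before that time, and we describe it in
the time scale of $W$.

\emph{Step 1. A tree of stopping times.} The root has generation $0$ and is born
at time $0$. For a node of generation $k$ born at time $\tau_0$, let
\[
\tau_j=\inf\{t>\tau_{j-1}:|W(t)-W(\tau_{j-1})|=r^k\},\qquad
e_j=r^{-k}\bigl(W(\tau_j)-W(\tau_{j-1})\bigr).
\]
For $0\le j<q$, the node has a child number $j$ if
\[
|e_i\cdot e_{i'}|\le\frac1{2q}\qquad\text{for all }1\le i<i'\le j .
\]
This child is born at time $\tau_j$, at the position $x_j=W(\tau_j)$. Whether it
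exists is known at time $\tau_j$. Children $0$ and $1$ always exist. If $J$ is
the last child, we call $[\tau_0,\tau_{J+1}]$ the life of the node.

The Gram matrix of $e_1,\dots,e_J$ has its spectrum in $[\frac12,\frac32]$.
Hence
\begin{equation}\label{dist}
|x_i-x_j|\le r^k\sqrt{3|i-j|/2}.
\end{equation}
So, during the life of the node, $W$ stays within $2\sqrt q\,r^k$ of $x_0$.
Apply this to child $j$. During its life, $W$ stays within
$2\sqrt q\,r^{k+1}=r^k/(8w)$ of $x_j$. It follows that this life is contained in
$[\tau_j,\tau_{j+1})$. By induction, it contains the lives of all descendants of
the child.

The increment processes of $W$ on the intervals $[\tau_j,\tau_{j+1}]$ are
independent, and their law is rotation invariant. The family tree of child $j$
is a rotation invariant function of the $j$-th increment process. It is
therefore independent of the exit direction $e_{j+1}$. So the nodes form a
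Galton--Watson tree, with between $2$ and $q$ children per node. Since
$\E(e_i\cdot e_{i'})^2=1/m$, a node has $q$ children with probability at least
$1-2q^4/m=3/4$. Let $N_k$ be the size of generation $k$. By the Kesten--Stigum
theorem \cite{AN}, $N_k/\E N_k$ has an a.s.\ positive limit. Hence
$N_k\ge(q/2)^k$ for all large $k$, and
\begin{equation}\label{growth}
a^kN_k^{1/p}\to\infty\qquad\text{a.s.}
\end{equation}

\emph{Step 2. Supporting planes.} For child $j$ of a node of generation $k$, let
$v_j$ be the vector of least norm such that
\[
v_j\cdot e_i=\sqrt{|i-1-j|}-\sqrt{|i-j|},\qquad1\le i\le J .
\]
The squares of the right sides sum to at most $2(1+\log q)$. The bound on the
Gram matrix gives
\begin{equation}\label{v}
|v_j|\le w,\qquad v_j\cdot(x_i-x_j)=-r^k\sqrt{|i-j|}\quad(0\le i\le J).
\end{equation}

Consider the countable set of rays $\alpha=(\alpha_0,\alpha_1,\dots)$ of the
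tree for which $\alpha_k=0$ for all large $k$. Here $\alpha_k$ is the child
chosen at the node of generation $k$. Let $x_{\alpha,k}$ and $v_{\alpha,k}$ be
the position and the vector of that child. The birth times along $\alpha$ are
eventually equal to a time $t_\alpha$. It is a stopping time if we set it to
$\infty$ when the ray is absent. Put $x_\alpha=W(t_\alpha)$ and
\[
L_\alpha(x)=\sum_{k\ge0}\lambda^kv_{\alpha,k}\cdot(x-x_{\alpha,k}).
\]
These affine functions have slopes at most $2w$, and they are uniformly bounded
at $x=0$.

Suppose that $\alpha$ and $\beta$ first differ at the index $k$, and let
$s=|\alpha_k-\beta_k|^{1/2}\ge1$. In $L_\beta(x_\beta)-L_\alpha(x_\beta)$, the
terms of index less than $k$ cancel. Since
$|x_\beta-x_{\beta,k}|\le r^k/(8w)$, relation \eqref{v} shows that the term of
index $k$ is at least $a^k(s-\frac14)$. For $l>k$, Step 1 and \eqref{dist} give
\[
|x_\beta-x_{\beta,l}|+|x_\beta-x_{\alpha,l}|\le3sr^k .
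\]
So the remaining terms have total size at most
$2\lambda^{k+1}w\cdot3sr^k=a^ks/4$. Consequently
\begin{equation}\label{margin}
L_\beta(x_\beta)\ge L_\alpha(x_\beta)+a^k/2 .
\end{equation}

\emph{Step 3. Two free terms.} Define
\[
\chi_\alpha=\frac14\sum_{k\ge0}a^k1_{\{\alpha_k=1\}},\qquad
F_0=\sup_\alpha L_\alpha,\qquad F_1=\sup_\alpha(L_\alpha+\chi_\alpha).
\]
The functions $F_0$ and $F_1$ are $\F_T$-measurable, convex and $2w$-Lipschitz.
If $\alpha$ and $\beta$ first differ at the index $k$, then
$|\chi_\alpha-\chi_\beta|\le a^k/2$. By \eqref{margin}, at the point $x_\beta$
both suprema are attained at $\alpha=\beta$. Thus
$(F_1-F_0)(x_\beta)=\chi_\beta$.

Let $Y_0$ and $Y_1$ be the solutions with free terms $F_0$ and $F_1$. By
optional sampling and Lemma \ref{field}(i),
$Y_i(\tau)=\E_\tau[F_i(X(\tau))]$ at every stopping time $\tau$. For a fixed
sequence $\beta$, the number $\chi_\beta$ is deterministic. Hence $Y_1-Y_0$
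equals $\chi_\beta$ at time $t_\beta$, a.s.\ on the event that the ray $\beta$
exists.

Take a node of generation $k$, and continue its address by $(0,0,0,\dots)$ and
by $(1,0,0,\dots)$. We see that the increment of $Y_1-Y_0$ over the interval
$(\tau_0,\tau_1]$ of this node is exactly $a^k/4$. These $N_k$ intervals are
disjoint. By \eqref{growth} and Lemma \ref{test}, $Y_1-Y_0$ is not a local
martingale plus a process of finite $p$-variation. So at least one of
$F_0/(2w)$ and $F_1/(2w)$ has the required property.
\end{proof}

\begin{remark}
Condition (H2) cannot be dropped from Theorem \ref{main}, even for $m=1$ and
$g=0$. Let $X$ be a time-changed Brownian motion as above, stopped at $\pm1$.
Put $r_k=2^{-k^2-1}$. Let $F(x)=\operatorname{dist}(x,2r_k\mathbb Z)$ on
$I_k=[2^{-k},2^{1-k}]$ for $k\ge1$, and $F=0$ elsewhere. Then $Y=F(X)$.

The successive visits of $X$ to $r_k\mathbb Z$ form a simple random walk. Each
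step that starts from a point of $2r_k\mathbb Z$ in the interior of $I_k$ raises
$Y$ by $r_k$. The walk reaches the midpoint of $I_k$ with probability at least
$\frac12$, and it then needs of the order of $4^{-k}r_k^{-2}$ steps to leave
$I_k$. So the number $N_k$ of these rising steps is at least
$k^{-1}4^{-k}r_k^{-2}$ with probability at least $\frac12-o(1)$. Lemma
\ref{test} now excludes every $p<2$.
\end{remark}

Together, Theorems \ref{main} and \ref{sharp} show that the infimum of the
admissible exponents in dimension $m$ is less than $2$ for every $m$, and that
it tends to $2$ as $m\to\infty$. We have not determined its value, and the
exponent $p_m$ given by our proof is very close to $2$.

\end{document}
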